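\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{parskip}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\re}{Re}

\title{Universal Efficiency Bounds for Exponential Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Simple Exponential Smoothing is known to perform well far from the models for which it is optimal. We prove that no other fixed way of discounting the past can do better by more than a universal factor. For every moving average with non-increasing weights there is one exponential smoother whose cumulative mean squared error in estimating the trend is at most $4$ times as large, simultaneously for all trends, all non-negatively correlated noises and all sample sizes. Against mixtures of exponential smoothers the best single smoother loses at most a factor $2$, whatever the correlations of the noise. In one-step forecasting the two factors become $16/9$ and $4/3$, and they hold on every individual data sequence. For superpositions of non-negatively correlated first order autoregressions, which include long memory processes, we also compare with the optimal linear filter. The factors are then $32/27$ one step ahead, $4/3$ at every horizon and $2$ for the extraction of a trend that is more persistent than the noise. None of these constants can be lowered.
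\end{abstract}

\allowdisplaybreaks

\section{Introduction}\label{s1}

Simple Exponential Smoothing (SES) goes back to the work of \citet{brown} on inventory control. From an initial value $S_0\in\mathbb{R}$ and a smoothing parameter $\alpha\in[0,1]$ it computes
\begin{align}\label{ses}
S_t=S_{t-1}+\alpha(X_t-S_{t-1}),\quad t\geq 1,
\end{align}
and $S_t$ serves both as an estimate of the current level of the series $\{X_t\}$ and as a forecast. The method has proved hard to beat in practice; see \citet{makridakis} and the survey by \citet{gardner}.

Three kinds of explanation have been offered. The first exhibits models for which SES is exactly optimal, \citet{muth,hyndman}. The second computes its loss of efficiency in particular parametric models, \citet{cox,tiao}. The third bounds its error under weak assumptions. \citet{bll}, whose paper is our starting point, interpret \eqref{ses} as stochastic gradient ascent on a sequence of Gaussian log-likelihoods. They bound its asymptotic mean squared error for any Lipschitz trend and any weakly stationary noise, and they propose this generality as the reason for its robustness. An upper bound, however, leaves open the possibility that on the same series another weighting of the past is far more accurate. That possibility is the subject of this paper.

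The available comparisons concern either particular models or worst cases. \citet{pesaran} derive optimal weights for specific break processes. \citet{eklund} rank SES, rolling windows and averages of windows under stochastic breaks, and find no clear ranking under deterministic ones. \citet{giraitis} tune the bandwidth of a given weight profile from the data. \citet{brock} prove upper bounds on the risk that are uniform over classes of weights. \citet{khodadadian} shows that constant step size recursions are minimax up to constants, over a range of classes of trends with bounded squared variation observed in Gaussian autoregressive noise. \citet{wang} show that an online combination of forgetting factors competes with the best single one. We are not aware of a result showing that SES competes with all other discount profiles on each trend, or on each data set.

We prove such results, with the best possible constants. The table lists the largest possible ratio between the squared error of a suitably tuned SES and that of the competitor.

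\begin{center}
\small
\begin{tabular}{llll}
\toprule
Task & Data & Competitor & Ratio\\
\midrule
Trend & any trend, noise covariances $\geq0$ & non-increasing weights & $4$\\
Trend & any trend, any centered noise & mixtures of smoothers & $2$\\
One-step forecast & any sequence & non-increasing weights & $16/9$\\
One-step forecast & any sequence & mixtures of smoothers & $4/3$\\
\midrule
Persistent trend & $\mathtt{AR(1)}$ superpositions & all linear filters & $2$\\
Forecast, any horizon & $\mathtt{AR(1)}$ superpositions & all linear filters & $4/3$\\
One-step forecast & $\mathtt{AR(1)}$ superpositions & all linear filters & $32/27$\\
\bottomrule
\end{tabular}
\end{center}

In the first row $\alpha$ is computed from the weights of the competitor alone. In the other rows it is the best value for the model or sequence at hand.

Section \ref{s2} describes the competitors. Section \ref{s3} states the assumptions and the main results. Section \ref{s4} gives the examples which show that the constants are optimal, and Section \ref{s5} contains the proofs of the inequalities.

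\section{Exponential Smoothing among Discounted Likelihood Estimators}\label{s2}

Let $\D$ be the set of sequences $w=\{w_k\}_{k\geq0}$ such that
\begin{align*}
w_0\geq w_1\geq w_2\geq\dots\geq0\quad\text{and}\quad\sum_{k\geq0}w_k\leq1 .
\end{align*}
For $w\in\D$ we put $S_0^w\coloneqq S_0$ and
\begin{align}\label{avg}
S_t^w\coloneqq S_0+\sum_{k=0}^{t-1}w_k(X_{t-k}-S_0),\quad t\geq1 .
\end{align}
The weight not assigned to observations is thus assigned to the initial value. Equivalently, $S_t^w$ maximizes the discounted Gaussian log-likelihood
\begin{align*}
m\mapsto-\frac12\sum_{k=0}^{t-1}w_k(X_{t-k}-m)^2-\frac12\Big(1-\sum_{k=0}^{t-1}w_k\Big)(S_0-m)^2 .
\end{align*}
From the viewpoint of \citet{bll}, we are asking what is lost by taking one gradient step of constant size per observation, instead of maximizing exactly a likelihood discounted in the best possible way.

Throughout we write $\beta\coloneqq1-\alpha$. SES corresponds to $w_k=\alpha\beta^k$. We denote by $\M\subset\D$ the set of \emph{mixtures of smoothers}
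\begin{align*}
w_k=\int_{[0,1]}\alpha(1-\alpha)^k\,p(d\alpha),\quad p\text{ a probability measure}.
\end{align*}
By Hausdorff's theorem these are the completely monotone elements of $\D$. They include the polynomial weights $w_k\propto(1+k)^{-a}$, $a>1$. The class $\D$ also contains rolling windows, their averages, and triangular, Epanechnikov and Gaussian one-sided kernels.

Subtracting $S_0$ from the data and from the trend, we assume from now on that $S_0=0$. A real power series $\Phi(z)=\sum_k\phi_kz^k$ acts on a sequence $y=\{y_t\}_{t\geq1}$ by $(\Phi y)_t\coloneqq\sum_{k<t}\phi_ky_{t-k}$, and composition corresponds to multiplication of series. With $W(z)\coloneqq\sum_kw_kz^k$, equation \eqref{avg} reads $S^w=WX$. SES and the rolling window of length $n$ are given by
\begin{align*}
H_\alpha(z)\coloneqq\frac{\alpha}{1-\beta z}\quad\text{and}\quad A_n(z)\coloneqq\frac{1-z^n}{n(1-z)} .
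\end{align*}
In particular $H_0=0$ and $H_1=A_1=1$.

\begin{remark}
Every element of $\D$ is an average of rolling windows. Indeed, set $p_n\coloneqq n(w_{n-1}-w_n)$ for $n\geq 1$, $p_\infty\coloneqq1-\sum_kw_k$ and $A_\infty\coloneqq0$. The $p_n$ are non-negative, they add up to one, and
\begin{align}\label{windows}
W=\sum_{1\leq n\leq\infty}p_nA_n .
\end{align}
\end{remark}

\section{Assumptions and statement of the main results}\label{s3}

\subsection{Estimation of an arbitrary trend}

\begin{assumption}[Trend plus noise]\label{a1}
We have $X_t=m_t+\epsilon_t$ for $t\geq1$, where $\{m_t\}$ is a sequence of real numbers, $\E[\epsilon_t]=0$ and $\E[\epsilon_t^2]<\infty$.
\end{assumption}

\begin{assumption}[Non-negative correlation]\label{a2}
We have $\E[\epsilon_s\epsilon_t]\geq0$ for all $s,t\geq1$.
\end{assumption}

The trend need not be regular and the noise need not be stationary. We measure accuracy by
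\begin{align*}
R_T(w)\coloneqq\sum_{t=1}^T\E[(S_t^w-m_t)^2],
\end{align*}
and we write $R_T(\alpha)$ when $w_k=\alpha\beta^k$.

\begin{theorem}\label{t1}
\leavevmode
\begin{itemize}
\item[(i)] For every $w\in\D$ there is $\alpha\in[0,1]$, depending only on $w$, such that
\begin{align*}
R_T(\alpha)\leq4\,R_T(w)
\end{align*}
for all $T\geq1$ and all processes satisfying Assumptions \ref{a1} and \ref{a2}.
\item[(ii)] Under Assumption \ref{a1} alone, for all $T\geq1$,
\begin{align*}
\min_{\alpha\in[0,1]}R_T(\alpha)\leq2\inf_{w\in\M}R_T(w).
\end{align*}
\end{itemize}
Neither statement holds with a smaller constant.
\end{theorem}

There is no additive remainder. The theorem therefore remains informative when the trend is slow and the error per observation is very small. Any rate of convergence that some non-increasing weights attain, over any class of trends and of non-negatively correlated noises, is also attained by SES.

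\begin{remark}\label{choice}
The parameter in (i) is obtained as follows. With $p_n$ as in \eqref{windows}, let
\begin{align}\label{theta}
\theta_n(\alpha)\coloneqq\frac{\min\{1-\beta/2,\,1-\beta^n\}}{\alpha n},\qquad\theta(\alpha)\coloneqq\sum_{1\leq n<\infty}p_n\theta_n(\alpha),
\end{align}
where $\theta_n(0)\coloneqq1$. These are continuous functions from $[0,1]$ to $[0,1]$. We take $\alpha=0$ if $\theta(0)\leq1/2$. Otherwise we take $\alpha=1$ if $\theta(1)\geq1/2$, and a solution of $\theta(\alpha)=1/2$ in the remaining case. For a rolling window of length $n\geq2$ this gives $\alpha=1/(n-1)$.
\end{remark}

\subsection{Forecasting an arbitrary sequence}

Our second result involves no probabilistic assumption. For real numbers $X_1,\dots,X_T$ let
\begin{align*}
L_T(w)\coloneqq\sum_{t=1}^T(X_t-S_{t-1}^w)^2,
\end{align*}
and write $L_T(\alpha)$ in the case of SES. Minimizing $L_T(\alpha)$ is the usual way of fitting the smoothing parameter.

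\begin{theorem}\label{t2}
For every $T\geq1$ and all real numbers $X_1,\dots,X_T$,
\begin{align*}
\min_{\alpha\in[0,1]}L_T(\alpha)\leq\frac{16}{9}\inf_{w\in\D}L_T(w)\quad\text{and}\quad\min_{\alpha\in[0,1]}L_T(\alpha)\leq\frac43\inf_{w\in\M}L_T(w).
\end{align*}
Neither inequality holds with a smaller constant.
\end{theorem}

Thus, fitting in hindsight a whole non-increasing profile of weights, instead of the single number $\alpha$, never lowers the root mean squared forecast error by more than one quarter.

\subsection{Comparison with the optimal linear filter}

For a large class of stochastic models we can allow competitors with arbitrary weights. Here time runs over $\mathbb{Z}$ and filters use the infinite past. Spectral densities are taken with respect to the uniform probability measure $\tau$ on the unit circle. For a finite measure $\nu$ on $[0,1]$ we set
\begin{align*}
f_\nu(z)\coloneqq\int_{[0,1]}\frac{\nu(d\rho)}{|1-\rho z|^2},\quad|z|=1,\ z\neq1 .
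\end{align*}

\begin{assumption}[Autoregressive superposition]\label{a3}
The increments of $\{X_t\}_{t\in\mathbb{Z}}$ are centered and weakly stationary, with spectral density $|1-z|^2f_\nu(z)$.
\end{assumption}

This covers sums of uncorrelated $\mathtt{AR(1)}$ processes with coefficients in $[0,1]$, the random walk plus noise of \citet{muth}, and aggregated processes as in \citet{granger}. It also covers $\mathtt{ARFIMA}(0,d,0)$ for $0<d<1$, by the formula $x^{-d}=\frac{\sin\pi d}{\pi}\int_0^\infty\frac{\lambda^{-d}}{x+\lambda}d\lambda$ and \eqref{lambda} below.

\begin{assumption}[Persistence of the trend]\label{a4}
We have $X_t=m_t+\epsilon_t$ for $t\in\mathbb{Z}$, and there is $\rho_*\in[0,1)$ with the following properties. The process $\{m_t\}$ satisfies Assumption \ref{a3} with a measure $\nu'$ carried by $[\rho_*,1]$. The process $\{\epsilon_t\}$ is centered, weakly stationary and uncorrelated with the increments of $\{m_t\}$, and it has spectral density $f_{\nu''}$ with $\nu''$ carried by $[0,\rho_*]$.
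\end{assumption}

Let $\mathcal{L}$ be the set of real polynomials $W$ with $W(1)=1$. For $W\in\mathcal{L}$, and for $W=H_\alpha$ with $\alpha>0$, the mean squared errors of $\sum_kw_kX_{t-k}$ as an estimate of $m_t$ and as a forecast of $X_{t+h}$ are
\begin{align}\label{spectral}
\mathcal{R}(W)\coloneqq\int\big(|1-W|^2f_{\nu'}+|W|^2f_{\nu''}\big)d\tau,\qquad\mathcal{P}_h(W)\coloneqq\int|1-z^hW|^2f_\nu\,d\tau .
\end{align}
We denote their infima over $\mathcal{L}$ by $\mathcal{R}^\star$ and $\mathcal{P}_h^\star$. When the densities are integrable, the constraint $W(1)=1$ is immaterial: replace $W$ by $W+(1-W(1))A_n$ and let $n\to\infty$. The infima are then the Wiener--Kolmogorov errors, which for stationary Gaussian processes cannot be improved by any nonlinear method.

\begin{theorem}\label{t3}
\leavevmode
\begin{itemize}
\item[(i)] Under Assumption \ref{a4}, $\ \inf_{0<\alpha\leq1}\mathcal{R}(H_\alpha)\leq2\,\mathcal{R}^\star$.
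\item[(ii)] Under Assumption \ref{a3}, $\ \inf_{0<\alpha\leq1}\mathcal{P}_h(H_\alpha)\leq\frac43\,\mathcal{P}_h^\star$ for every $h\geq1$.
\item[(iii)] Under Assumption \ref{a3}, $\ \inf_{0<\alpha\leq1}\mathcal{P}_1(H_\alpha)\leq\frac{32}{27}\,\mathcal{P}_1^\star$.
\end{itemize}
The constants in (i) and (iii) are optimal, and $4/3$ is the smallest constant that is valid in (ii) for all $h$.
\end{theorem}

In terms of root mean squared error, SES is within $8.9\%$ of the optimum one step ahead and within $15.5\%$ at any horizon. The examples showing optimality in (ii) and (iii) are the single autoregressions already studied by \citet{cox}. What is new is that no superposition is less favourable to SES, however long its memory.

\begin{remark}
The competitors in Theorems \ref{t1} and \ref{t2} are linear and time invariant. Some restriction of this kind is necessary, because nonlinear methods attain better rates than linear ones for trends of bounded variation, \citet{baby}. If in Theorem \ref{t1}(i) the parameter $\alpha$ is also allowed to depend on the process, the best constant lies between $2$ and $4$; we have not determined it. We also do not address the estimation of the best $\alpha$ in Theorems \ref{t1}(ii) and \ref{t3}.
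\end{remark}

\section{Examples}\label{s4}

The exact computations in this section prove all the claims of optimality. We let $\xi$ be a centered random variable with unit variance, and $w^\circ\coloneqq(1/2,0,0,\dots)$. These weights belong to $\M$, since they correspond to $(H_0+H_1)/2$. They are also the limit of the weights of $(H_\delta+H_1)/2$ as $\delta\to0$. By continuity for fixed $T$ and compactness of $[0,1]$, the constants are therefore unchanged if the weights are required to sum to one.

\subsection{The trend estimation case}

\emph{The constant $4$.} Take $w=w^\circ$. If $\alpha=0$, the model $m_t=1$, $\epsilon_t=0$ gives $R_T(\alpha)=T=4R_T(w^\circ)$. If $\alpha>0$, the model $m_t=0$, $\epsilon_t=\xi$ gives $R_T(w^\circ)=T/4$, while $R_T(\alpha)=\sum_{t\leq T}(1-\beta^t)^2\sim T$.

\emph{The constant $2$.} Take $m_t=(-1)^t$ and $\epsilon_t=\xi$, so that $R_T(w^\circ)=T/2$. Since $|(H_\alpha m)_t|\leq\alpha$,
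\begin{align*}
R_T(\alpha)\geq T(1-\alpha)^2+\sum_{t=1}^T(1-\beta^t)^2\geq T-2\sqrt T .
\end{align*}
Here we used the first term for $\alpha\leq T^{-1/2}$ and the second for $\alpha\geq T^{-1/2}$.

\emph{The hypotheses of Theorem \ref{t1}(i) are needed.} First let $m_t=(-1)^t$ and let the noise be white with unit variance. Then $R_T(\alpha)/T\geq(1-\alpha)^2+\alpha^2\geq1/2$. The non-monotone weights equal to $1/n$ at lags $0,2,\dots,2n-2$ give $R_T/T\to1/n$, so no constant works without monotonicity.

Next let $m_t=\delta t$ with $\delta>0$ and $\epsilon_t=(-1)^t\xi$, which violates Assumption \ref{a2}. The window $A_2$ gives $R_T/T\to\delta^2/4$. For every $\alpha$,
\begin{align*}
\lim_{T\to\infty}\frac{R_T(\alpha)}{T}=\frac{\delta^2\beta^2}{\alpha^2}+\frac{\alpha^2}{(2-\alpha)^2}\geq\min\Big\{\frac\delta2,\frac19\Big\},
\end{align*}
and the ratio is unbounded as $\delta\to0$.

\subsection{The individual sequence case}

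\emph{The constant $16/9$.} Let $X_0=0$ and $X_t-X_{t-1}=1+\sqrt{27}\,(-1)^t$. For $t\geq2$ the forecast error of the window $A_2$ is $\frac32+\frac12\sqrt{27}\,(-1)^t$, so its loss is $9T+O(1)$. The forecast error of SES is
\begin{align*}
\sum_{k=0}^{t-1}\beta^k+\sqrt{27}\;\frac{(-1)^t-\beta^t}{1+\beta}.
\end{align*}
The second term is smaller than $6$ in modulus. For $\alpha\leq1/11$ the first term exceeds $10$ for all $t$ larger than an absolute constant, and then the squared error exceeds $16$. Uniformly in $\alpha\geq1/11$ we have
\begin{align*}
\frac{L_T(\alpha)}{T}\to\frac1{\alpha^2}+\frac{27}{(2-\alpha)^2}\geq16,
\end{align*}
the minimum being at $\alpha=1/2$. Hence $\min_\alpha L_T(\alpha)\geq16T-o(T)$.

\emph{The constant $4/3$.} Let $X_t=\cos(\pi t/3)$, so that $L_T(w^\circ)=3T/8+O(1)$. The forecast error of SES is the sum of a sinusoid of period $6$ and a transient. The sinusoid has squared amplitude $1/(1-\beta+\beta^2)\geq1$. The transient is bounded by $2\alpha\beta^{t-1}/\sqrt3$, so its sum of squares is at most $4/3$. Hence $\min_\alpha L_T(\alpha)\geq T/2-O(\sqrt T)$.

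\subsection{The autoregressive case}

Let $\{Z_t\}$ be a stationary $\mathtt{AR(1)}$ process with unit variance and coefficient $\rho\in(0,1)$. Then
\begin{align*}
C\coloneqq\E[Z_t(H_\alpha Z)_t]=\frac{\alpha}{1-\beta\rho}\leq1,\qquad V\coloneqq\E[(H_\alpha Z)_t^2]=C\,\frac{1+\beta\rho}{1+\beta},
\end{align*}
so that $C-V=C\beta(1-\rho)/(1+\beta)\leq(1-\rho)/2$.

If trend and noise are independent copies of $\{Z_t\}$, then $\mathcal{R}(H_\alpha)=1-2(C-V)\geq\rho$, while the estimate $X_t/2$ has error $1/2$. Letting $\rho\to1$ gives the constant $2$.

If $X=Z$ and $\rho^h=1/2$, then $\mathcal{P}_h^\star=3/4$ and $\mathcal{P}_h(H_\alpha)=1-(C-V)\geq(1+\rho)/2$. Letting $h\to\infty$ gives the constant $4/3$. For $h=1$ we find $\mathcal{P}_1(H_\alpha)=2/(2+\alpha\beta)\geq8/9$, which gives $32/27$.

\section{Proof of the main results}\label{s5}

We write $\langle y,y'\rangle_T\coloneqq\sum_{t=1}^Ty_ty'_t$ and $\|y\|_T^2\coloneqq\langle y,y\rangle_T$. Then
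\begin{align}\label{decomp}
R_T(w)=\|(1-W)m\|_T^2+\E\|W\epsilon\|_T^2,\qquad L_T(w)=\|(1-zW)X\|_T^2 .
\end{align}
Both quantities are continuous functions of $(w_0,\dots,w_{T-1})$. On the unit circle we put $z=e^{i\omega}$ and $x\coloneqq|1-z|^2$. For $z\neq1$ we have $\re\frac1{1-z}=\frac12$ and $(1-z)^2=-zx$. Moreover, for $0<b\leq1$,
\begin{align}\label{lambda}
|1-bz|^2=b\,(x+\lambda(b)),\qquad\lambda(b)\coloneqq\frac{(1-b)^2}{b},
\end{align}
and $\lambda$ is a decreasing bijection from $(0,1]$ onto $[0,\infty)$.

We call a real power series \emph{stable} if its radius of convergence exceeds one. The next lemma passes from the circle to a finite horizon. It is the usual truncation argument of input-output stability theory, see \citet{desoer}.

\begin{lemma}\label{transfer}
Let $F$ be stable, let $y$ be a real sequence and let $T\geq1$.
\begin{itemize}
\item[(a)] If $\re F\geq c$ on the unit circle, then $\langle Fy,y\rangle_T\geq c\|y\|_T^2$.
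\item[(b)] If $F$ has no zero in the closed unit disc, there is a finite, absolutely continuous measure $\mu$ on the circle such that $\|\Phi y\|_T^2\leq\int|\Phi|^2d\mu$ for every stable $\Phi$, with equality for $\Phi=F$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), replace $y_t$ by zero for $t>T$, which changes neither side, and use Parseval's identity. For (b), let $u_t=(Fy)_t$ for $t\leq T$ and $u_t=0$ for $t>T$. Put $d\mu\coloneqq|\sum_tu_tz^t|^2|F|^{-2}d\tau$. The sequences $\Phi y$ and $(\Phi/F)u$ agree up to time $T$. By Parseval's identity the sum of all the squares of the second one is $\int|\Phi|^2d\mu$. For $\Phi=F$ that sequence vanishes after time $T$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}(i)}

We show that a rolling window retains at least a fraction $\theta_n$ of the noise of SES, and at least the complementary fraction of its bias. Both inequalities are linear in the window, so they can be averaged. Lower bounds for the bias of one averaging operator in terms of another are familiar in approximation theory, see \citet{ditzian}; the point here is that the two fractions add up to one.

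\begin{lemma}\label{fractions}
Let Assumptions \ref{a1} and \ref{a2} hold. Let $0<\alpha<1$ and $n\geq1$, and let $\theta_n=\theta_n(\alpha)$ be as in \eqref{theta}. Then
\begin{align}
\E\langle A_n\epsilon,H_\alpha\epsilon\rangle_T&\geq\theta_n\,\E\|H_\alpha\epsilon\|_T^2,\label{noise}\\
\langle(1-A_n)m,(1-H_\alpha)m\rangle_T&\geq(1-\theta_n)\,\|(1-H_\alpha)m\|_T^2.\label{bias}
\end{align}
\end{lemma}

\begin{proof}
Put $s\coloneqq H_\alpha\epsilon$ and $s_0\coloneqq0$. We have $\epsilon_t=s_t+\frac\beta\alpha(s_t-s_{t-1})$ and $2s_t(s_t-s_{t-1})\geq s_t^2-s_{t-1}^2$. Therefore, for every $N\geq 1$,
\begin{align*}
\sum_{t=1}^N\epsilon_ts_t\geq\sum_{t=1}^Ns_t^2+\frac{\beta}{2\alpha}s_N^2 .
\end{align*}
The variable $s_{t+k}-\beta^ks_t$ is a combination of the $\epsilon_j$ with non-negative coefficients, so Assumption \ref{a2} gives $\E[\epsilon_ts_{t+k}]\geq\beta^k\E[\epsilon_ts_t]$. It follows that
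\begin{align*}
\E\langle A_n\epsilon,s\rangle_T&=\frac1n\sum_{0\leq k<\min\{n,T\}}\ \sum_{t=1}^{T-k}\E[\epsilon_ts_{t+k}]\\
&\geq\frac1n\sum_{0\leq k<\min\{n,T\}}\beta^k\,\E\Big[\sum_{t=1}^{T-k}s_t^2+\frac{\beta}{2\alpha}s_{T-k}^2\Big].
\end{align*}
For $0\leq j<T$, the coefficient of $\E[s_{T-j}^2]$ in the last expression is $(1-\beta^n)/(\alpha n)$ if $j\geq n$, and $(1-\beta^{j+1}/2)/(\alpha n)$ if $j<n$. Both are at least $\theta_n$, which proves \eqref{noise}.

For \eqref{bias} consider the polynomial
\begin{align*}
F\coloneqq\frac{1-A_n}{1-H_\alpha}=\frac1\beta(1-A_n)\Big(1+\frac{\alpha z}{1-z}\Big).
\end{align*}
By Lemma \ref{transfer}(a) with $y=(1-H_\alpha)m$, it suffices to prove that $1-\re F\leq\theta_n$ on the circle. For $z\neq1$ we have
\begin{align*}
\re\frac{z}{1-z}=-\frac12,\qquad\re\frac{zA_n}{1-z}=-\frac{\re(1-z^n)}{nx}=-\frac n2|A_n|^2 .
\end{align*}
Writing $a\coloneqq\alpha n\geq\alpha$ and $v\coloneqq|A_n|\leq1$, we get
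\begin{align}\label{quad}
\beta(1-\re F)=\re A_n-\frac{av^2}{2}-\frac\alpha2\leq v-\frac{av^2}{2}-\frac\alpha2 .
\end{align}
If $a\geq1$, the right-hand side is at most $\frac1{2a}-\frac\alpha2\leq\frac{\beta}{2a}$. In this case $\theta_n\geq\frac1{2a}$, because $\beta^n\leq e^{-a}<1/2$, and we are done.

If $a\leq1$, the right-hand side of \eqref{quad} is largest at $v=1$, where it equals $\beta-\frac{a-\alpha}{2}$. This is at most $\beta\kappa$, with $\kappa\coloneqq1-\frac{a-\alpha}{2}$. Finally $\theta_n\geq\kappa$, because
\begin{align*}
1-\beta^n\geq n\alpha-\binom n2\alpha^2=a\kappa\quad\text{and}\quad1-\frac\beta2-a\kappa=\frac{(1-a)(1-a+\alpha)}{2}\geq0 .
\end{align*}
This proves \eqref{bias}.
\end{proof}

Letting $n\to\infty$ with $T$ fixed shows that the lemma also holds for $A_\infty=0$, with $\theta_\infty=0$. We now average \eqref{noise} and \eqref{bias} with the weights $p_n$ of \eqref{windows} and apply the Cauchy--Schwarz inequality. This gives
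\begin{align*}
\E\|W\epsilon\|_T^2&\geq\theta(\alpha)^2\,\E\|H_\alpha\epsilon\|_T^2,\\
\|(1-W)m\|_T^2&\geq(1-\theta(\alpha))^2\,\|(1-H_\alpha)m\|_T^2 .
\end{align*}
By continuity both inequalities hold for all $\alpha\in[0,1]$. Choose $\alpha$ as in Remark \ref{choice} and recall \eqref{decomp}. If $\theta(\alpha)=1/2$, we add the two inequalities. If $\alpha=0$ and $\theta(0)\leq1/2$, then $H_\alpha\epsilon=0$ and the second one suffices. If $\alpha=1$ and $\theta(1)\geq1/2$, then $(1-H_\alpha)m=0$ and the first one suffices. In all cases $R_T(\alpha)\leq4R_T(w)$. \qed

\subsection{Proof of Theorem \ref{t1}(ii)}

We call a mixture \emph{elementary} if
\begin{align}\label{elementary}
W=\sum_{j=1}^dp_jH_{1-b_j},\qquad0<b_1<\dots<b_d<1,\quad p_j>0,\quad\sum_jp_j=1 .
\end{align}
By weak approximation of the mixing measure, every element of $\M$ is a limit of elementary mixtures, both coefficientwise and at each point $z\neq1$ of the circle.

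The following lemma replaces a mixture by one smoother drawn at random. Its proof uses interlacing of zeros and poles. This is the rational case of a mechanism known from Wiener--Hopf factorization, see \citet{rogers} and \citet{kwasnicki}.

\begin{lemma}\label{random}
For every $w\in\M$ there is a probability measure $q$ on $[0,1]$ such that, for $|z|=1$ and $z\neq1$,
\begin{align}\label{two}
\int|H_\alpha|^2q(d\alpha)\leq2|W|^2\quad\text{and}\quad\int|1-H_\alpha|^2q(d\alpha)\leq2|1-W|^2 .
\end{align}
If $W$ is elementary, then $q$ has finite support in $(0,1)$, and the stable series $W$ and $(1-W)/(1-z)$ have no zero in the closed unit disc.
\end{lemma}

\begin{proof}
Let $W$ be elementary. The function
\begin{align*}
\zeta\mapsto W(1/\zeta)=\sum_jp_j(1-b_j)\frac{\zeta}{\zeta-b_j}
\end{align*}
decreases from $+\infty$ to $-\infty$ on each interval $(b_j,b_{j+1})$. It therefore takes the values $1$ and $0$ at points $v_j<u_j$ of that interval. It also takes the value $1$ at $v_d\coloneqq1$. Counting degrees, we obtain
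\begin{align*}
W=w_0\frac{\prod_{j<d}(1-u_jz)}{\prod_{j\leq d}(1-b_jz)},\qquad1-W=(1-w_0)\frac{\prod_{j\leq d}(1-v_jz)}{\prod_{j\leq d}(1-b_jz)},
\end{align*}
where $0<w_0<1$ and $0<v_1<u_1<\dots<u_{d-1}<v_d=1$. This proves the claim about zeros. By \eqref{lambda} there is $c>0$ such that
\begin{align*}
\frac{|W|^2}{|1-W|^2}=Q(x)\coloneqq c\,\frac{\prod_{j<d}(x+\lambda(u_j))}{\prod_{j\leq d}(x+\lambda(v_j))}=\sum_{j=1}^d\frac{a_j}{x+\lambda(v_j)} .
\end{align*}
All the $a_j$ are positive, because the zeros and poles interlace.

As a function on the real line, $Q$ decreases from $0$ to $-\infty$ to the left of its first pole, and from $+\infty$ to $-\infty$ between consecutive poles. Its last pole is $0$. Thus $1+Q$ has $d$ simple negative zeros $-\lambda_1,\dots,-\lambda_d$ and no others. The rational function $Q/(1+Q)$ vanishes at infinity, equals $1$ at the origin, and has residue $-1/Q'(-\lambda_j)>0$ at $-\lambda_j$. Hence
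\begin{align*}
\frac{|W|^2}{|W|^2+|1-W|^2}=\frac{Q(x)}{1+Q(x)}=\sum_{j=1}^dq_j\frac{\lambda_j}{x+\lambda_j},\qquad q_j>0,\quad\sum_jq_j=1 .
\end{align*}
Choose $\alpha_j\in(0,1)$ with $\lambda(1-\alpha_j)=\lambda_j$, and let $q$ give mass $q_j$ to $\alpha_j$. For $0<\alpha<1$,
\begin{align*}
|H_\alpha|^2=\frac{\lambda(\beta)}{x+\lambda(\beta)},\qquad|1-H_\alpha|^2=\frac{\beta x}{x+\lambda(\beta)}\leq1-|H_\alpha|^2 .
\end{align*}
Together with $|W|^2+|1-W|^2\geq1/2$, this gives \eqref{two}.

For general $w\in\M$, approximate by elementary mixtures and take a weak limit point of the measures $q$. The inequalities pass to the limit because $\alpha\mapsto H_\alpha(z)$ is continuous on $[0,1]$ for $z\neq1$.
\end{proof}

By continuity it suffices to prove Theorem \ref{t1}(ii) for elementary $W$. Apply Lemma \ref{transfer}(b) with $F=W$ to each realization of the noise. By \eqref{two},
\begin{align*}
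\int\|H_\alpha\epsilon\|_T^2\,q(d\alpha)\leq2\|W\epsilon\|_T^2 .
\end{align*}
Apply it again with $F=(1-W)/(1-z)$, $y=(1-z)m$ and $\Phi=(1-H_\alpha)/(1-z)$. This gives
\begin{align*}
\int\|(1-H_\alpha)m\|_T^2\,q(d\alpha)\leq2\|(1-W)m\|_T^2 .
\end{align*}
By \eqref{decomp} we conclude that $\min_\alpha R_T(\alpha)\leq\int R_T(\alpha)\,q(d\alpha)\leq2R_T(w)$. \qed

\subsection{Proof of Theorem \ref{t2}}

Put $\ell\coloneqq\min_\alpha L_T(\alpha)$ and $G_b\coloneqq1/(1-bz)$. Then $1-zH_\alpha=(1-z)G_\beta$. Similarly $1-zA_n=(1-z)F_n$ for a polynomial $F_n$, with $F_1=1$, $F_2=1+z/2$ and, on the circle,
\begin{align}\label{Fn}
F_n=\frac1{1-z}+\frac{1-z^n}{nx}.
\end{align}
We have $\re G_b\geq1/2$ for $0\leq b<1$, and \eqref{Fn} gives Fej\'er's classical inequality $\re F_n\geq1/2$. Both bounds hold on the circle and hence in the disc.

By continuity we may assume that $W$ is an elementary mixture in the case of $\M$. In the case of $\D$ we may assume that it is a finite average of finite windows, since moving the mass of all $n>N$ in \eqref{windows} to $n=N$ changes each weight by at most $1/N$. In both cases $F\coloneqq(1-zW)/(1-z)$ is stable and has real part at least $1/2$ in the closed disc. Lemma \ref{transfer}(b) with $y=(1-z)X$ provides a measure $\mu$ such that
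\begin{align}\label{mu}
L_T(w)=\int|F|^2d\mu\quad\text{and}\quad\int|G_b|^2d\mu\geq\ell\quad\text{for all }b\in[0,1).
\end{align}
On the circle we have $(1-bb')G_b\overline{G_{b'}}=G_b+\overline{G_{b'}}-1$ and $2\re G_b-1=(1-b^2)|G_b|^2$. Therefore \eqref{mu} implies
\begin{align}\label{cross}
\int\re\big(G_b\overline{G_{b'}}\big)d\mu\geq\frac{2-b^2-b'^2}{2(1-bb')}\,\ell=\Big(1-\frac{(b-b')^2}{2(1-bb')}\Big)\ell .
\end{align}

\emph{Mixtures of smoothers.} Here $F=\sum_jp_jG_{b_j}$. Since $|b-b'|\leq1-bb'$, we get from \eqref{cross}
\begin{align*}
L_T(w)\geq\Big(1-\frac12\sum_{i,j}p_ip_j|b_i-b_j|\Big)\ell .
\end{align*}
With $P(s)\coloneqq\sum_{b_j\leq s}p_j$, the double sum equals $2\int_0^1P(1-P)\,ds\leq1/2$. Thus $L_T(w)\geq\frac34\ell$.

\emph{Non-increasing weights.} Here $F=p_1+U$, where $U\coloneqq\sum_{n\geq2}p_nF_n$. We put $\bar p\coloneqq\sum_{n\geq3}p_n$ and $c\coloneqq\cos\omega$. We bound $|U|$ from below by projecting all the $F_n$ on a common direction, which depends on the frequency. Fix $b=3/5$. We claim that on the circle
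\begin{align}
\re\big[(1-bz)F_2\big]\,|G_b|&\geq\tfrac34|G_{1/2}|,\label{claim2}\\
\re\big[(1-bz)F_n\big]&\geq\tfrac{61}{80}\qquad\text{for all }n\geq3.\label{claim3}
\end{align}

To prove \eqref{claim2}, note that $\re[(1-bz)F_2]=(13-c-6c^2)/10>0$, that $|1-z/2|^2=(5-4c)/4$ and that $|1-bz|^2=(34-30c)/25$. After squaring, the claim follows from the identity
\begin{align*}
&(13-c-6c^2)^2(5-4c)-9(34-30c)\\
&\qquad=(1-c^2)\big[15+(1-c)(524-12c-144c^2)\big],
\end{align*}
whose right-hand side is non-negative on $[-1,1]$.

To prove \eqref{claim3}, we may assume $0<\omega\leq\pi$, by symmetry and continuity. Write $1-bz=re^{-i\varphi}$ with $r>0$ and $0\leq\varphi<\pi/2$. Then
\begin{align*}
\varphi=\sum_{k\geq1}\frac{b^k\sin k\omega}{k}\leq\frac{b\,\omega}{1-b}=\frac{3\omega}{2},
\end{align*}
so that $2\varphi\leq n\omega$. Since $\re\frac{1-bz}{1-z}=\frac{1+b}{2}=\frac45$, formula \eqref{Fn} gives
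\begin{align*}
\re\big[(1-bz)F_n\big]=\frac45+\frac{r\,\big(\cos\varphi-\cos(n\omega-\varphi)\big)}{nx}.
\end{align*}
If $n\omega\leq2\pi$, then $n\omega-\varphi\in[\varphi,2\pi-\varphi]$ and the last term is non-negative. If $n\omega>2\pi$, we use
\begin{align*}
r(1-\cos\varphi)=\frac{r^2\sin^2\varphi}{r+r\cos\varphi}\leq\frac{b^2\sin^2\omega}{2(1-b\cos\omega)} .
\end{align*}
We also have $\omega\sin^2\omega/x=\omega\cos^2(\omega/2)\leq\sin\omega$, and $\sin\omega\leq\frac54(1-b\cos\omega)$ because $\frac45\sin\omega+\frac35\cos\omega\leq1$. Since $1/n<\omega/(2\pi)$, these give
\begin{align*}
\frac{r(1-\cos\varphi)}{nx}\leq\frac{b^2}{4\pi}\cdot\frac{\sin\omega}{1-b\cos\omega}\leq\frac{9}{80\pi}<\frac3{80},
\end{align*}
and \eqref{claim3} follows.

As $|U|\geq\re[(1-bz)U]\,|G_b|$, the two claims yield
\begin{align*}
|U|\geq\tfrac34\,p_2|G_{1/2}|+\tfrac{61}{80}\,\bar p\,|G_{3/5}| .
\end{align*}
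By \eqref{cross}, $\int|G_{1/2}||G_{3/5}|\,d\mu\geq\frac{139}{140}\ell$. Since $\frac{61}{80}\cdot\frac{139}{140}\geq\frac34$ and $(\frac{61}{80})^2\geq\frac47$, we obtain
\begin{align*}
\int|U|^2d\mu\geq\Big(\frac9{16}p_2^2+\frac98p_2\bar p+\frac47\bar p^{\,2}\Big)\ell .
\end{align*}
Next, $|1-z/4|^2\re F_2=(\frac{17}{16}-\frac c2)(1+\frac c2)$ is concave in $c$ and exceeds $3/4$ at $c=\pm1$. Thus $\re F_2\geq\frac34|G_{1/4}|^2$. For $n\geq3$ we use $\re F_n\geq\frac12|G_0|^2$. By \eqref{mu},
\begin{align*}
\int\re U\,d\mu\geq\Big(\frac34p_2+\frac12\bar p\Big)\ell .
\end{align*}
Expanding $|F|^2=p_1^2|G_0|^2+2p_1\re U+|U|^2$, we conclude that
\begin{align*}
L_T(w)&\geq\Big(p_1^2+\frac32p_1p_2+p_1\bar p+\frac9{16}p_2^2+\frac98p_2\bar p+\frac47\bar p^{\,2}\Big)\ell\\
&=\Big(\frac9{16}(p_1+p_2+\bar p)^2+\frac38p_1p_2+\frac{(7p_1-\bar p)^2}{112}\Big)\ell\geq\frac9{16}\,\ell .
\end{align*}
This completes the proof. \qed

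\subsection{Proof of Theorem \ref{t3}}

We use \eqref{spectral} as the definition of $\mathcal{R}(W)$ and $\mathcal{P}_h(W)$, with values in $[0,\infty]$, for any stable $W$, including $H_0=0$.

We first treat finite superpositions. Let $X=\sum_{i=1}^dZ^i$, where the $Z^i$ are uncorrelated stationary $\mathtt{AR(1)}$ processes with coefficients $0<\rho_1<\dots<\rho_d<1$ and spectral densities $f_i=\nu_i|1-\rho_iz|^{-2}$, $\nu_i>0$. By \eqref{lambda}, $f\coloneqq\sum_if_i$ is a rational function of $x$ with positive residues at its $d$ poles. It has one zero between each two consecutive poles and no others. Hence $f=\sigma^2|\psi|^2$, where
\begin{align*}
\psi(z)=\frac{\prod_{j<d}(1-b_jz)}{\prod_{i\leq d}(1-\rho_iz)}=\sum_{i=1}^d\frac{k_i}{1-\rho_iz},\qquad\rho_j<b_j<\rho_{j+1}.
\end{align*}
By interlacing the $k_i$ are positive, and $\sum_ik_i=\psi(0)=1$. This form of the Wold representation is known for reflection positive processes, see \citet{inoue}. The sequence $e\coloneqq\psi^{-1}X$ is a white noise with variance $\sigma^2$, and it generates the same past as $X$.

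\begin{lemma}\label{kalman}
If $0\leq r_1\leq\dots\leq r_d\leq1$, the best linear estimate of $\sum_ir_iZ_t^i$ from $\{X_s\}_{s\leq t}$ has weights in $\M$.
\end{lemma}

\begin{proof}
For $j\geq0$ we have $\E[Z_t^ie_{t-j}]=\rho_i^j\,\E[Z_t^ie_t]$. The projection of $Z_t^i$ on the past is therefore a multiple of $\sum_j\rho_i^je_{t-j}$. These projections add up to $X_t$ and the $\rho_i$ are distinct, so the multiple is $k_i$. With $\zeta=1/z$, the optimal filter is thus
\begin{align*}
W=\frac{N(\zeta)}{D(\zeta)},\qquad N(\zeta)\coloneqq\sum_i\frac{r_ik_i}{\zeta-\rho_i},\quad D(\zeta)\coloneqq\sum_i\frac{k_i}{\zeta-\rho_i}.
\end{align*}
As a function of $z$, this is a polynomial of degree at most $d-1$ divided by $\prod_{j<d}(1-b_jz)$. Hence
\begin{align*}
W=c_0+\sum_{j<d}\frac{c_j}{1-b_jz},\qquad c_0=\frac{N(0)}{D(0)}\geq0,\quad c_jb_j=\frac{N(b_j)}{D'(b_j)} .
\end{align*}
We have $D'(b_j)<0$. Since $D(b_j)=0$, we also have
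\begin{align*}
N(b_j)=\sum_i\frac{(r_i-r_j)k_i}{b_j-\rho_i}\leq0,
\end{align*}
each term being non-positive. Thus $c_j\geq0$. Finally, $W(1)$ is an average of the $r_i$, so $W(1)\leq1$. Therefore
\begin{align*}
W=c_0H_1+\sum_{j<d}\frac{c_j}{1-b_j}H_{1-b_j}+(1-W(1))H_0
\end{align*}
is a mixture of smoothers.
\end{proof}

\emph{Part (i), finite case.} Let the trend be $\sum_{i>i_0}Z^i$. Apply Lemma \ref{kalman} with $r_i=1$ for $i>i_0$ and $r_i=0$ otherwise. For the optimal filter $W$, Lemma \ref{random} gives $\int\mathcal{R}(H_\alpha)\,q(d\alpha)\leq2\mathcal{R}(W)$.

\emph{Part (ii), finite case.} The optimal forecast is the filter $W$ of Lemma \ref{kalman} with $r_i=\rho_i^h$. For stable $\Phi$ we have $\int\re(z^h\Phi)f_i\,d\tau=r_i\int\re(\Phi)f_i\,d\tau$, and so
\begin{align*}
\mathcal{P}_h(\Phi)=\sum_i\int\Big[r_i|1-\Phi|^2+(1-r_i)\big(1+|\Phi|^2\big)\Big]f_i\,d\tau .
\end{align*}
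Take $q$ from Lemma \ref{random} and put $q'\coloneqq\frac13\delta_1+\frac23q$, where $\delta_1$ is the unit mass at $\alpha=1$. By \eqref{two},
\begin{align*}
\int|1-H_\alpha|^2q'(d\alpha)\leq\frac43|1-W|^2,\qquad\int\big(1+|H_\alpha|^2\big)q'(d\alpha)\leq\frac43\big(1+|W|^2\big).
\end{align*}
Hence $\int\mathcal{P}_h(H_\alpha)\,q'(d\alpha)\leq\frac43\mathcal{P}_h(W)$.

\emph{Part (iii), finite case.} The optimal error is $\sigma^2$. Let $\psi_n\coloneqq\sum_ik_i\rho_i^n$ be the coefficients of $\psi$, and choose $\alpha\coloneqq\psi_1\in(0,1)$. Chebyshev's sum inequality gives $\psi_n\geq\alpha\psi_{n-1}$. The differences $\Delta_n\coloneqq\psi_{n-1}-\psi_n$ therefore satisfy $0\leq\Delta_n\leq\frac\beta\alpha\psi_n$, and $\Delta_1=\beta$. From
\begin{align*}
(1-zH_\alpha)\psi=1-\frac{\sum_{n\geq2}\Delta_nz^n}{1-\beta z}
\end{align*}
we obtain
\begin{align*}
\frac{\mathcal{P}_1(H_\alpha)}{\sigma^2}=1+\frac{1}{1-\beta^2}\sum_{n\geq2}\Delta_n(\Delta_n+2J_n),\qquad J_n\coloneqq\sum_{j\geq1}\beta^j\Delta_{n+j}.
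\end{align*}
Put $u\coloneqq\alpha\beta\leq1/4$ and $g\coloneqq\beta^2/(1-u)\leq1$. Summation by parts and $\psi_{n+j}\geq\alpha^j\psi_n$ give
\begin{align*}
J_n=\beta\psi_n-\alpha\sum_{j\geq1}\beta^j\psi_{n+j}\leq\Big(\beta-\frac{\alpha u}{1-u}\Big)\psi_n=g\,\psi_n .
\end{align*}
The function $s\mapsto(s+2g)/(s+2)$ is non-decreasing on $[0,\infty)$, so
\begin{align*}
\frac{\Delta_n+2J_n}{\Delta_n+2\psi_n}\leq\frac{\beta+2g\alpha}{\beta+2\alpha}=\frac{\beta(1+u)}{(1+\alpha)(1-u)} .
\end{align*}
Moreover $\sum_{n\geq2}\Delta_n(\Delta_n+2\psi_n)=\sum_{n\geq2}(\psi_{n-1}^2-\psi_n^2)=\alpha^2$. Using $(1+\alpha)(1+\beta)=2+u$, we conclude that
\begin{align*}
\frac{\mathcal{P}_1(H_\alpha)}{\sigma^2}\leq1+\frac{u(1+u)}{(2+u)(1-u)}=\frac{2}{2-u-u^2}\leq\frac{32}{27}.
\end{align*}

\emph{The general case.} Approximate $\nu$ weakly by measures $\nu_N$ with finite support in $(0,1)$, and denote the corresponding errors by $\mathcal{P}_h^N$. Then $f_{\nu_N}\to f_\nu$ at every $z\neq1$, and the functions $|1-z|^2f_{\nu_N}\leq4\nu_N([0,1])$ are uniformly bounded. For $W\in\mathcal{L}$ the polynomial $1-z^hW$ is divisible by $1-z$, so $\mathcal{P}_h^N(W)\to\mathcal{P}_h(W)$ by dominated convergence.

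Let $K$ be the constant in (ii) or (iii). The finite case provides $\alpha_N\in[0,1]$ such that $\mathcal{P}_h^N(H_{\alpha_N})\leq K\mathcal{P}_h^N(W)$ for all $W\in\mathcal{L}$. Along a subsequence $\alpha_N\to\alpha$, and Fatou's lemma gives $\mathcal{P}_h(H_\alpha)\leq K\mathcal{P}_h^\star$. If $\alpha>0$ we are done. If $\alpha=0$, this inequality shows that $f_\nu$ is integrable. Dominated convergence then gives $\mathcal{P}_h(H_{\alpha'})\to\mathcal{P}_h(H_0)$ as $\alpha'\to0$, so the same bound holds for the infimum over $(0,1]$.

For (i), approximate $\nu'$ and $\nu''$ in the same way, keeping the atoms of $\nu''_N$ strictly below those of $\nu'_N$ and bounded away from $1$. The densities $f_{\nu''_N}$ are then uniformly bounded, and the same argument applies to $\mathcal{R}$. \qed

\begin{thebibliography}{99}

\bibitem[Baby and Wang(2019)]{baby}
Baby, D. and Wang, Y.-X. (2019). Online forecasting of total-variation-bounded sequences. \emph{Advances in Neural Information Processing Systems}, 32.

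\bibitem[Bernardi et~al.(2024)]{bll}
Bernardi, E., Lanconelli, A., and Lauria, C. S. A. (2024). A novel theoretical framework for exponential smoothing. arXiv:2403.04345.

\bibitem[Brock and Nagler(2026)]{brock}
Brock, T. and Nagler, T. (2026). Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

\bibitem[Brown(1959)]{brown}
Brown, R. G. (1959). \emph{Statistical Forecasting for Inventory Control}. McGraw-Hill.

\bibitem[Cox(1961)]{cox}
Cox, D. R. (1961). Prediction by exponentially weighted moving averages and related methods. \emph{Journal of the Royal Statistical Society, Series B}, 23:414--422.

\bibitem[Desoer and Vidyasagar(1975)]{desoer}
Desoer, C. A. and Vidyasagar, M. (1975). \emph{Feedback Systems: Input-Output Properties}. Academic Press.

\bibitem[Ditzian and Ivanov(1993)]{ditzian}
Ditzian, Z. and Ivanov, K. G. (1993). Strong converse inequalities. \emph{Journal d'Analyse Math\'ematique}, 61:61--111.

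\bibitem[Eklund et~al.(2010)]{eklund}
Eklund, J., Kapetanios, G., and Price, S. (2010). Forecasting in the presence of recent structural change. Bank of England Working Paper 406.

\bibitem[Gardner(2006)]{gardner}
Gardner, E. S. (2006). Exponential smoothing: The state of the art, Part II. \emph{International Journal of Forecasting}, 22:637--666.

\bibitem[Giraitis et~al.(2013)]{giraitis}
Giraitis, L., Kapetanios, G., and Price, S. (2013). Adaptive forecasting in the presence of recent and ongoing structural change. \emph{Journal of Econometrics}, 177:153--170.

\bibitem[Granger(1980)]{granger}
Granger, C. W. J. (1980). Long memory relationships and the aggregation of dynamic models. \emph{Journal of Econometrics}, 14:227--238.

\bibitem[Hyndman et~al.(2008)]{hyndman}
Hyndman, R. J., Koehler, A. B., Ord, J. K., and Snyder, R. D. (2008). \emph{Forecasting with Exponential Smoothing: The State Space Approach}. Springer.

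\bibitem[Inoue(2000)]{inoue}
Inoue, A. (2000). Asymptotics for the partial autocorrelation function of a stationary process. \emph{Journal d'Analyse Math\'ematique}, 81:65--109.

\bibitem[Khodadadian(2026)]{khodadadian}
Khodadadian, S. (2026). Stochastic tracking of drifting affine fixed points. arXiv:2610.25699.

\bibitem[Kwa\'snicki(2019)]{kwasnicki}
Kwa\'snicki, M. (2019). Fluctuation theory for L\'evy processes with completely monotone jumps. \emph{Electronic Journal of Probability}, 24. arXiv:1811.06617.

\bibitem[Makridakis et~al.(1982)]{makridakis}
Makridakis, S. et al. (1982). The accuracy of extrapolation (time series) methods: Results of a forecasting competition. \emph{Journal of Forecasting}, 1:111--153.

\bibitem[Muth(1960)]{muth}
Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. \emph{Journal of the American Statistical Association}, 55:299--306.

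\bibitem[Pesaran et~al.(2013)]{pesaran}
Pesaran, M. H., Pick, A., and Pranovich, M. (2013). Optimal forecasts in the presence of structural breaks. \emph{Journal of Econometrics}, 177:134--152.

\bibitem[Rogers(1983)]{rogers}
Rogers, L. C. G. (1983). Wiener--Hopf factorization of diffusions and L\'evy processes. \emph{Proceedings of the London Mathematical Society}, 47:177--191.

\bibitem[Tiao and Xu(1993)]{tiao}
Tiao, G. C. and Xu, D. (1993). Robustness of maximum likelihood estimates for multi-step predictions: The exponential smoothing case. \emph{Biometrika}, 80:623--641.

\bibitem[Wang et~al.(2026)]{wang}
Wang, Y., Goude, Y., and Yao, Q. (2026). Hedging memory horizons for non-stationary prediction via online aggregation. arXiv:2605.06541.

\end{thebibliography}

\end{document}
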